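# Distributed Linear Parameter Estimation: The Exact Price of Adaptation under Local Noise Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network observes an $M$-dimensional parameter through known linear sensors, in Gaussian noise that is independent over time. The noise covariance is unknown, except for a graph specifying which measurement channels may be correlated. We determine the worst-case cost of learning it, relative to the centralized estimator that knows it. If the graph is connected and the channels outnumber the parameters by $r\ge1$, the minimax inflation of the error covariance after $t$ observations is exactly $(t-2)/(t-r-2)$ for $t\ge r+3$, and is infinite otherwise. A path is therefore exactly as costly as a complete graph. If the connected graph specifies a Markov random field instead, and every channel sees the parameter, the inflation is still $1+(r+o(1))/t$ as $t\to\infty$, and it is always at least $\sqrt{r/t}/12$. For an arbitrary graph of permitted correlations, a connected component with $M_n$ channels costs exactly $M_n+1$ observations, in the following sense. Once every component has $C_0(M_n+\log M)$ observations, with $C_0$ an absolute constant, an explicit estimator is at least as accurate in every direction as the informed estimator that discards $M_n+1$ observations of component $n$. This bound has no remainder term, and no smaller count is valid uniformly over networks.

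## 1. Introduction

### 1.1. Background and Motivation

Kar, Moura and Poor [1] showed that agents who do not know their noise covariances can learn them while estimating a common parameter, and still attain the centralized asymptotic covariance. Their theorem concerns a fixed network as time tends to infinity, and it assumes that different agents have uncorrelated noises. It leaves two questions open. How much information does the learning consume at a finite time in a large network? And what changes when neighboring agents have correlated noises? A covariance with only nearest-neighbor correlations has a bounded number of unknown entries per agent, so one might expect its cost per agent to stay bounded as the network grows.

We answer both questions for Gaussian noise, and the expectation turns out to be false. In the setting of [1], an agent with $M_n$ channels loses exactly $M_n+1$ observations, whatever the number of agents, beyond a sample-size threshold that is also independent of that number. When correlations are permitted along a graph, the same formula holds with each *connected component* in place of an agent. The sparsity inside a component saves nothing. For a connected graph we obtain the exact minimax risk at every sample size and for every sensing matrix. A related lower bound covers Markov random field noise.

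The closest earlier work is of three kinds.

*Independent groups.* Combining scalar samples with unknown variances is a problem of Bartlett [2] and Neyman and Scott [3]. The nonlinear innovation used below is the matrix form of their estimating function, whose information properties are studied in [4]. Our first-stage estimate is of Graybill–Deal type [5]. The limit of many groups is treated in [6, 7, 8], and the case of one observation per source in [9]. These works do not give a remainder-free bound valid for every finite network.

*Unrestricted covariance.* The inflation factor $(t-2)/(t-r-2)$ is classical for covariance adjustment [10] and is closely related to the loss of sample matrix inversion [11]. Its optimality is a diffuse-prior calculation for regression, as in [12]. What is new is that no connected sparsity pattern improves it.

*Sparse covariance.* Banded covariances with a *bounded condition number* can be learned from logarithmically many samples [13]. Our least favorable covariances are nearly singular, so there is no conflict. Drton, Fox, Käufl and Pouliot [14] proved that the sample size at which a covariance graph model has a bounded likelihood is governed by its largest connected component. The idea of exploiting nearly singular matrices on a connected pattern is theirs. Their result concerns the likelihood, whereas ours bounds the risk of every estimator of the mean. Our obstruction also occurs for Markov trees, whose likelihood is bounded after two centered samples [15].

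The lower bounds rest on embedding, in any tree, a regression problem with one unknown coefficient per edge. The exact upper bound rests on a cancellation. The feedback of a component's learning error through the global estimate *reduces* the risk, and this reduction dominates every remainder.

Section 2 gives the model and the estimator, and Section 3 states the results. Section 4 collects approximation lemmas, Section 5 analyzes the estimator, and Section 6 proves the theorems. Section 7 lists what remains open. Proofs of the lemmas are in the appendices.

### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm and $\preceq$ for the positive semidefinite order. For a random vector or matrix, $\|\cdot\|_q$ is the $L^q$ norm of its Euclidean or operator norm. The all-ones vector is $\mathbf 1$, and $x_+=\max(x,0)$. The symbols $\lesssim$ and $O(\cdot)$ in Section 5 and Appendix B hide absolute constants.

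We use the van Trees inequality [16]: for a regular scalar model with Fisher information $I(\vartheta)$ and a smooth prior with Fisher information $I_0$, the Bayes risk is at least $1/(I_0+\mathbb E I(\vartheta))$.

## 2. Problem Formulation

### 2.1. System Model and Preliminaries

The agents together hold $D$ scalar channels and observe
$$y(s)=H\theta^*+\zeta(s),\qquad s=1,2,\dots,$$
where $\theta^*\in\mathbb R^M$ is unknown. For a graph $\Gamma$ on the channels, define
$$\mathcal R(\Gamma)=\{R\succ0: R_{ij}=0\text{ for distinct nonadjacent }i,j\},\qquad \mathcal M(\Gamma)=\{R:R^{-1}\in\mathcal R(\Gamma)\}.$$
The first class restricts correlations to the edges. The second consists of the Markov random fields on $\Gamma$. We assume throughout:

**(A.1)** The matrix $H$ is known and has rank $M$.

**(A.2)** The vectors $\zeta(s)$ are i.i.d. $\mathcal N(0,R)$, with $R$ unknown.

The connected components of $\Gamma$ are called *clusters*. Cluster $n=1,\dots,N$ has $M_n$ channels, sensing matrix $H_n$ and covariance $R_n$. In [1], the clusters are the agents themselves.

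If $R$ were known, generalized least squares based on $t$ observations would have covariance $(tH^TR^{-1}H)^{-1}$. For a class $\mathcal C$ of covariances, let $\rho_t(\mathcal C)$ be the infimum of all $\rho$ for which some estimator based on $y(1),\dots,y(t)$ satisfies
$$\mathbb E(\hat\theta-\theta^*)(\hat\theta-\theta^*)^T\preceq\rho\,(tH^TR^{-1}H)^{-1}\quad\text{for all }\theta^*\in\mathbb R^M,\ R\in\mathcal C. \tag{2.1}$$
The estimator may be centralized, nonlinear and biased, and may depend on $\mathcal C$.

### 2.2. Adaptive Estimator: Two Fusion Steps

Suppose cluster $n$ has $t_n\ge M_n+3$ observations, with sample mean $\bar y_n$ and scatter matrix $S_n=\sum_s(y_n(s)-\bar y_n)(y_n(s)-\bar y_n)^T$. Put
$$k_n=t_n-M_n-1,\qquad b_n=k_n-1.$$

**First fusion.** The network forms a Grammian and a pilot estimate:
$$\mathcal G=\sum_nk_nb_nH_n^TS_n^{-1}H_n,\qquad \tilde\theta=\mathcal G^{-1}\sum_nk_nb_nH_n^TS_n^{-1}\bar y_n .$$

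**Second fusion.** With the local innovations $e_n=\bar y_n-H_n\tilde\theta$, it forms
$$\hat\theta=\tilde\theta+\mathcal G^{-1}\sum_n\frac{k_nt_n\,H_n^TS_n^{-1}e_n}{1+t_n\,e_n^TS_n^{-1}e_n}. \tag{2.2}$$

Each step is a network-wide sum of terms computed within a cluster. The first involves $O(M^2)$ numbers and the second $M$ numbers.

**Remark 2.1.** Gaussianity is a stronger assumption than the moment condition of [1]. Our upper bounds need it. Our lower bounds apply to every noise class that contains the Gaussian laws.

## 3. Main Results

The first theorem shows that knowing a connected correlation pattern has no minimax value.

**Theorem 3.1.** *Let $\Gamma$ be connected and $r=D-M\ge1$. Then*
$$\rho_t(\mathcal R(\Gamma))=\begin{cases}\dfrac{t-2}{t-r-2},&t\ge r+3,\\[2mm] \infty,&t\le r+2.\end{cases}$$
*The finite value is attained by an estimator that ignores $\Gamma$ and is valid for all $R\succ0$.*

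Conditional independence does not remove the dependence on network size either.

**Theorem 3.2.** *Let $\Gamma$ be connected, let $r=D-M\ge1$, and suppose that no row of $H$ is zero. Then*
$$\rho_t(\mathcal M(\Gamma))\ge\tfrac1{12}\sqrt{r/t}\quad\text{for all }t\ge1,\qquad \lim_{t\to\infty}t\big(\rho_t(\mathcal M(\Gamma))-1\big)=r .$$

Across different clusters, in contrast, the cost does not accumulate.

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Let $\Gamma$ be any graph, and let $t_n\ge C_0(M_n+\log M)$ for every cluster. For all $\theta^*$ and all $R\in\mathcal R(\Gamma)\cup\mathcal M(\Gamma)$, the estimator (2.2) is unbiased and*
$$\operatorname{Cov}(\hat\theta)\preceq\Big(\sum_{n=1}^N(t_n-M_n-1)\,H_n^TR_n^{-1}H_n\Big)^{-1}. \tag{3.1}$$

No coefficient in (3.1) can be increased, however sparse the clusters are. The *$K$-fold network* below consists of $K$ disjoint copies of $(\Gamma,H,(t_n))$ that observe the same parameter. Copy $l$ has its own unknown covariance in $\mathcal R(\Gamma)$, with blocks $R_{n,l}$.

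**Theorem 3.4.** *Let $\Gamma$ be any graph, with $H_n\ne0$ and $t_n\ge1$ for all $n$. Let $k_n'>0$ satisfy $k_n'\ge t_n-M_n-1$ for all $n$, with at least one inequality strict. For all sufficiently large $K$, no estimator for the $K$-fold network satisfies*
$$\mathbb E(\hat\theta-\theta^*)(\hat\theta-\theta^*)^T\preceq\Big(\sum_{l=1}^K\sum_{n=1}^Nk_n'H_n^TR_{n,l}^{-1}H_n\Big)^{-1}$$
*for all parameters and all such covariances.*

**Example 3.1.** Let $D\ge2$ agents on a line each measure the same scalar. If their noises are independent, then $\rho_t\le t/(t-2)$ for all $t\ge C_0$, whatever $D$ is. If adjacent agents may be correlated, then $\rho_t=\infty$ for $t\le D+1$, and $\rho_t\le2$ holds exactly when $t\ge2D$.

Theorem 3.3 also gives a finite-time guarantee in the communication setting of [1].

**Corollary 3.5.** *Let the clusters be single agents, and let the links vary arbitrarily, independently of the noise. Suppose every agent relays the most recent summary $(H_n,t_n,\bar y_n,S_n)$ that it holds from each source $n$. If at time $t$ an agent's summary from source $n$ has age $d_n$, and $t-d_n\ge C_0(M_n+\log M)$ for all $n$, then, conditionally on the links, its estimate (2.2) has covariance at most*
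$$\Big(\sum_n(t-d_n-M_n-1)H_n^TR_n^{-1}H_n\Big)^{-1}.$$

This is Theorem 3.3 with $t_n=t-d_n$. No protocol can deliver more recent observations than relaying does, although relaying requires storage proportional to $N$.

## 4. Some Approximation Results

The lemmas of this section are proved in Appendix A.

Let $\Gamma$ be connected, with $m$ vertices. Fix a spanning tree with root $o$, and write $i^-$ for the parent of $i\ne o$. For $z\in\mathbb R^m$ and $i\ne o$, let $(\partial z)_i=z_i-z_{i^-}$, and let $(Fz)_i$ be the sum of $z$ over the subtree rooted at $i$. For $\delta>0$, the map
$$T_\delta z=(\delta^{-1}\mathbf 1^Tz,\ Fz)$$
is invertible, and $\delta T_\delta h\to(\mathbf 1^Th,0)$ as $\delta\to0$.

**Lemma 4.1.** *Let $\xi\in\mathbb R$ and $\eta\in\mathbb R^{m-1}$ be independent and standard normal. For $\delta,\sigma>0$ and $\beta\in\mathbb R^{m-1}$, there is a linear function $\zeta$ of $(\xi,\eta)$, continuous in $(\beta,\sigma)$ and with covariance in $\mathcal R(\Gamma)$, such that*
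$$T_\delta\zeta=\big(\sigma\xi+\beta^T\eta,\ \eta+O(\delta)\big),\qquad z^T\zeta=(\partial z)^T\eta+O(\delta)\quad\text{for each fixed }z.$$
*Here $O(\delta)$ is a linear function of $(\xi,\eta)$ whose coefficients are $O(\delta)$, uniformly on compact sets of $(\beta,\sigma)$.*

The next lemma transfers risk bounds to a limiting model.

**Lemma 4.2.** *Suppose that $P^\delta_{\vartheta,\beta}\to P_{\vartheta,\beta}$ in total variation for every $(\vartheta,\beta)$. Suppose that estimators of the scalar $\vartheta$ in the models $P^\delta$ have mean square errors whose upper limit is at most $f(\beta)$. Then, for every proper prior, the Bayes risk in the model $P$ is at most $\mathbb Ef(\beta)$.*

The third lemma supplies least favorable priors.

**Lemma 4.3.** *Let $\Gamma$ be connected with $m$ vertices, and let $h\ne0$, $t\ge1$ and $\epsilon>0$. There is a compactly supported prior on $\mathcal R(\Gamma)$ with $\mathbb E\,h^TR^{-1}h=1$ under which the marginal law of $(\vartheta h+\zeta(s))_{s\le t}$ has Fisher information at most $(t-m-1)_++\epsilon$ for $\vartheta$.*

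The last lemma keeps $N$ out of the threshold in Theorem 3.3.

**Lemma 4.4.** *Let $\sum_nA_n^TA_n=I_M$, let $f_n\ge0$ be random, and let $q\ge1$. Then*
$$\Big\|\sum_nf_nA_n^TA_n\Big\|_q\le e\max_n\|f_n\|_{q+\log M}.$$

## 5. Finite-Sample Properties

The hypotheses of Theorem 3.3 hold throughout this section. Put $\gamma=\max_n(M_n+\log M)/t_n\le1/C_0$. Only finitely many fixed moment orders $q\ge2$ are used, and $C_0$ is taken large enough for all of them.

Let $J=\sum_nk_nH_n^TR_n^{-1}H_n$, and define
$$A_n=\sqrt{k_n}R_n^{-1/2}H_nJ^{-1/2},\quad x_n=\sqrt{t_n}R_n^{-1/2}(\bar y_n-H_n\theta^*),\quad Q_n=R_n^{-1/2}S_nR_n^{-1/2},$$
$$Y_n=b_nQ_n^{-1},\qquad \Delta_n=Y_n-I,\qquad a_n=k_n/t_n\in[\tfrac12,1].$$
The $x_n$ are standard normal, the $Q_n$ are standard Wishart with $t_n-1$ degrees of freedom, and all of these are independent. Stack the $A_n$ into $A$ and the $x_n$ into $x$, so that $A^TA=I$. Other symbols without a subscript denote the corresponding stacked vectors or block diagonal matrices. Set
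$$\psi_n(z)=\frac{t_nY_nz}{b_n+z^TY_nz},\qquad \varphi_n(z)=\psi_n(z)-Y_nz,\qquad B=A(A^TYA)^{-1}A^T.$$
The Jacobians $\psi_n'$ and $\varphi_n'$ are symmetric.

The whitened innovations $\sqrt{t_n}R_n^{-1/2}e_n$ form the vector
$$\tilde x=x-g,\qquad g=a^{-1/2}BYa^{1/2}x,$$
which satisfies $A^TYa^{1/2}\tilde x=0$. Fix a unit vector $c\in\mathbb R^M$ and put
$$v=Ac,\qquad G=Bv,\qquad \varepsilon=G-v=-B\Delta v .$$
Substitution in (2.2) gives
$$c^TJ^{1/2}(\hat\theta-\theta^*)=\underbrace{G^Ta^{1/2}\psi(x)}_{F_1}+\underbrace{G^Ta^{1/2}\big(\varphi(\tilde x)-\varphi(x)\big)}_{F_2}. \tag{5.1}$$
We must show that (5.1) has second moment at most $1$. The margin will be of order
$$\mu^2=\sum_n\frac{\ell_n|v_n|^2}{t_n},\qquad \ell_n=\operatorname{tr}A_nA_n^T\le M_n .$$

Define the block diagonal matrices
$$\Omega=a\,\mathbb E[\psi(x)\psi(x)^T\mid Q],\quad \Xi=\Omega-I-2\Delta,\quad \Phi=\varphi'(x),\quad\tilde\Phi=\varphi'(\tilde x),\quad V(x)=a\psi'(x)-I,$$
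and the scalars
$$\kappa_n=\max(\|Y_n\|,\|Y_n^{-1}\|)\ge1,\qquad \Lambda=\Big\|\sum_n\kappa_n^8A_n^TA_n\Big\|\ge1 .$$
Since $(A^TYA)^{-1}\preceq A^TY^{-1}A$ and $\varepsilon\in\operatorname{range}A$,
$$\|(A^TYA)^{-1}\|\le\Lambda,\qquad |YBf|\le\Lambda^{3/2}|A^Tf|\ \text{ for all }f,\qquad \sum_n\kappa_n^8|\varepsilon_n|^2\le\Lambda|\varepsilon|^2 . \tag{5.2}$$

The following two lemmas are proved in Appendix B. The first contains the exact identities that determine the coefficient $t_n-M_n-1$.

**Lemma 5.1.** *The matrices $\Delta$, $\Xi$, $\Phi$ and $YV(x)$ have mean zero.*

**Lemma 5.2.** *The following bounds hold.*

1. *For all $z$,*
$$\|\varphi_n'(z)\|\lesssim\kappa_n^2(M_n+|z|^2)/t_n,\qquad \|\varphi_n''(z)\|\lesssim\kappa_n^2|z|/t_n,\qquad \|\varphi_n'''(z)\|\lesssim\kappa_n^2/t_n.$$
2. *$\|\kappa_n\|_q+\|\Lambda\|_q\lesssim1$, $\ \|\Delta_n\|_q\lesssim\sqrt\gamma$ and $\|A^T\Xi A\|_q\lesssim\gamma$.*
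3. *$\|\Phi_nv_n\|_q\lesssim\sqrt{M_n}\,|v_n|/t_n$.*
4. *$\|A^T\Delta v\|_q+\|A^TYV(x)v\|_q\lesssim\mu$ and $\|A^T\Xi v\|_q+\|A^T\Phi v\|_q\lesssim\sqrt\gamma\,\mu$.*
5. *$\|\varepsilon\|_q\lesssim\mu\lesssim\|\varepsilon\|_2$.*

The leading term of (5.1) has variance below the target.

**Proposition 5.3.** $\ \mathbb EF_1^2=1-\mathbb E|\varepsilon|^2+O(\sqrt\gamma\,\mu^2)$.

*Proof.* Given $Q$, the vectors $\psi_n(x_n)$ are independent and centered. Hence
$$\mathbb EF_1^2=\mathbb E\,G^T\Omega G=1+2\,\mathbb E\,\varepsilon^T\Omega v+\mathbb E\,\varepsilon^T\Omega\varepsilon .$$
We have $A^TY\varepsilon=-A^T\Delta v$, and both $\varepsilon$ and $v$ lie in the range of $A$. Therefore
$$\varepsilon^T\Delta v=-\varepsilon^TY\varepsilon,\qquad \varepsilon^Tv=-v^T\Delta v+\varepsilon^TY\varepsilon .$$
Insert $\Omega=I+2\Delta+\Xi$, and use $\mathbb E\Delta=0$ and $\Omega-2Y=\Xi-I$. This gives
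$$\mathbb EF_1^2=1-\mathbb E|\varepsilon|^2+\mathbb E\,\varepsilon^T\Xi\varepsilon+2\,\mathbb E\,\varepsilon^T\Xi v .$$
Finally, $|\varepsilon^T\Xi\varepsilon|\le\|A^T\Xi A\||\varepsilon|^2$ and $|\varepsilon^T\Xi v|\le|\varepsilon||A^T\Xi v|$. Lemma 5.2 and Hölder's inequality finish the proof. ∎

The remainder, including its covariance with the leading term, is small on the same scale.

**Proposition 5.4.** $\ \mathbb EF_2^2\lesssim\gamma\mu^2$ *and* $|\mathbb EF_1F_2|\lesssim\sqrt\gamma\,\mu^2$.

*Proof.* **Step 1: the pilot error.** Given $Q$, the vector $g_n$ is centered Gaussian with covariance at most $2\Lambda^3A_nA_n^T$. Its conditional $L^q$ norm is thus $O(\Lambda^{3/2}\sqrt{\ell_n})$. By Lemma 5.2(1), in conditional $L^q$ norm given $Q$,
$$\|\Phi_n\|+\|\tilde\Phi_n\|\lesssim\gamma\kappa_n^2\Lambda^3,\qquad \|\tilde\Phi_n-\Phi_n\|\lesssim\kappa_n^2\Lambda^3\sqrt{\gamma\ell_n/t_n}. \tag{5.3}$$
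Minkowski's inequality, (5.2) and Lemma 5.2 now give
$$\|(\tilde\Phi-\Phi)v\|_q\lesssim\sqrt\gamma\,\mu,\qquad \|\Phi\varepsilon\|_q+\|\tilde\Phi\varepsilon\|_q\lesssim\gamma\mu.$$
Together with the bound on $A^T\Phi v$, these imply
$$\|(\tilde\Phi-\Phi)G\|_q+\|A^T\tilde\Phi G\|_q\lesssim\sqrt\gamma\,\mu . \tag{5.4}$$

**Step 2: the square.** Given $Q$, the variable $F_2$ is an odd function of $x$, with gradient
$$\nabla F_2=a^{1/2}(\tilde\Phi-\Phi)G-a^{1/2}YB\tilde\Phi G .$$
The Gaussian Poincaré inequality, (5.2) and (5.4) give $\mathbb EF_2^2\le\mathbb E|\nabla F_2|^2\lesssim\gamma\mu^2$.

**Step 3: the cross term.** Let $x'$ be an independent copy of $x$, and put $x^\alpha=\alpha x+\sqrt{1-\alpha^2}\,x'$. The Gaussian covariance identity [17], applied given $Q$, yields
$$\mathbb EF_1F_2=\int_0^1\mathbb E\big[\nabla F_1(x^\alpha)^T\nabla F_2(x)\big]\,d\alpha .$$
Fix $\alpha$ and write $V=V(x^\alpha)$. Since $BYG=G$, the expression in brackets equals
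$$G^TV(\tilde\Phi-\Phi)G\;-\;G^T\Phi G\;-\;(BYVG)^T\tilde\Phi G . \tag{5.5}$$
We show that each of the three terms has expectation $O(\sqrt\gamma\mu^2)$.

For the second term, $\mathbb E\Phi=0$ gives $\mathbb E\,G^T\Phi G=2\,\mathbb E\,\varepsilon^T\Phi v+\mathbb E\,\varepsilon^T\Phi\varepsilon$. The bounds on $A^T\Phi v$ and $\Phi\varepsilon$ apply.

The third term is at most $\Lambda|A^TYVG||A^T\tilde\Phi G|$ in absolute value. Lemma 5.2(4) gives $\|A^TYVv\|_q\lesssim\mu$. The conditional $L^q$ norm of $Y_nV_n$ is $O(\kappa_n^3)$, so (5.2) gives $\|YV\varepsilon\|_q\lesssim\mu$. Now use (5.4).

In the first term, replacing both copies of $G$ by $v$ causes an error of at most
$$\sum_n\|V_n\|\,\|\tilde\Phi_n-\Phi_n\|\,\big(2|v_n||\varepsilon_n|+|\varepsilon_n|^2\big).$$
This has expectation $O(\sqrt\gamma\mu^2)$ by (5.2), (5.3) and the Cauchy–Schwarz inequality. It remains to prove, for each $n$, that
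$$\big|\mathbb E\,(V_nv_n)^T(\tilde\Phi_n-\Phi_n)v_n\big|\lesssim\sqrt\gamma\,\ell_n|v_n|^2/t_n. \tag{5.6}$$
Split $V_nv_n=w_0+w_1$, where $w_0=(a_nY_n-I)v_n$ and $w_1=a_n\varphi_n'(x_n^\alpha)v_n$.

The vector $w_0$ is a function of $Q$, and $\|w_0\|_q\lesssim\sqrt\gamma|v_n|$. Given $Q$, both $x_n$ and $\tilde x_n$ are centered Gaussian, and
$$\big\|\operatorname{Cov}(\tilde x_n\mid Q)-I\big\|_*=\big\|\operatorname{Cov}(g_n\mid Q)-B_{nn}Y_n-Y_nB_{nn}\big\|_*\lesssim\kappa_n\Lambda^3\ell_n .$$
By Gaussian interpolation, the expectations of a function $f$ under two centered Gaussian laws differ by at most $\frac12\sup\|f''\|$ times the nuclear distance between the covariances. Apply this to $f(z)=w_0^T\varphi_n'(z)v_n$, whose Hessian is $O(\kappa_n^2|w_0||v_n|/t_n)$. This proves the $w_0$ part of (5.6).

For $w_1$, Lemma 5.2(3) gives $\|w_1\|_q\lesssim\sqrt{M_n}|v_n|/t_n$. By Taylor's formula,
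$$(\tilde\Phi_n-\Phi_n)v_n=-\varphi_n''(x_n)[g_n,v_n]+O(\kappa_n^2|g_n|^2|v_n|/t_n).$$
The remainder contributes $O(\gamma\ell_n|v_n|^2/t_n)$. In the linear term, we may replace $g_n$ by its conditional mean given $(Q,x_n,x_n')$, which is $B_{nn}Y_nx_n$. Since
$$|B_{nn}Y_nx_n|\le\Lambda\sqrt{\ell_n}\,|A_n^TY_nx_n|,$$
this mean has $L^q$ norm $O(\ell_n)$. The linear term therefore contributes
$$O\Big(\frac{\sqrt{M_n}}{t_n}\cdot\frac{\sqrt{M_n}}{t_n}\,\ell_n|v_n|^2\Big)=O(\gamma\ell_n|v_n|^2/t_n).$$
This proves (5.6). ∎

## 6. Proofs of Main Results

**Proof of Theorem 3.1.** Let $P^\perp$ be the projection in $\mathbb R^t$ onto the orthogonal complement of $r$ independent standard normal vectors. If $t\le r$, then $P^\perp=0$. Otherwise $|P^\perp\mathbf 1|^2/t$ has the $\mathrm{Beta}((t-r)/2,r/2)$ law. Consequently,
$$\mathbb E\big[t/|P^\perp\mathbf 1|^2\big] \tag{6.1}$$
equals the value asserted in the theorem, including the infinite case.

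*Upper bound.* This is covariance adjustment [10]. Let $L$ be a left inverse of $H$, and let the columns of $Z$ be a basis of $\ker H^T$. The $r$-vector $z(s)=Z^Ty(s)$ is pure noise. By Gaussian conditioning and the Gauss–Markov theorem,
$$Ly(s)=\theta^*+Wz(s)+e(s)$$
for a fixed matrix $W$, where $e(s)$ is independent of $z(s)$ and has covariance $(H^TR^{-1}H)^{-1}$. Given the regressors, the least squares intercept is unbiased with covariance $(H^TR^{-1}H)^{-1}/|P^\perp\mathbf 1|^2$. Its inflation is (6.1).

*Lower bound.* Suppose that (2.1) holds on $\mathcal R(\Gamma)$. Rescaling individual channels by nonzero constants preserves the problem, so we may assume $c:=H^T\mathbf 1\ne0$. Choose $u$ with $c^Tu=1$. The kernel of $\partial$ is spanned by $\mathbf 1$, which is not in $\ker H^T$. Hence $\mathcal S=\partial(\ker H^T)$ has dimension $r$.

Take the noise of Lemma 4.1 with $\sigma=1$ and $\beta\in\mathcal S$, and let $\theta^*=\delta\vartheta u$. Write $\beta=-\partial z$ with $z\in\ker H^T$. The statistic $\delta^{-1}(\mathbf 1+\delta z)^Ty(s)$ is unbiased for $c^T\theta^*/\delta$ at every parameter value, and its noise is $\xi+O(\delta)$. By the Gauss–Markov theorem,
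$$\limsup_{\delta\to0}\ \delta^{-2}c^T(H^TR^{-1}H)^{-1}c\le1 .$$
So $c^T\hat\theta/\delta$ estimates $\vartheta$ with limiting mean square error at most $\rho/t$.

The transformed observations $T_\delta y(s)$, $s\le t$, converge in total variation to
$$\big(\vartheta+\beta^T\eta(s)+\xi(s),\ \eta(s)\big),\qquad s\le t .$$
This is a regression with an intercept and $r$ unknown coefficients. Give $(\vartheta,\beta)$ an isotropic Gaussian prior on $\mathbb R\times\mathcal S$. As the prior variance grows, the posterior variance of $\vartheta$ increases to $1/|P^\perp\mathbf 1|^2$. By Lemma 4.2 and monotone convergence, $\rho$ is at least (6.1). ∎

**Proof of Theorem 3.2.** The estimator just described gives $\limsup_t t(\rho_t-1)\le r$. For the lower bounds, suppose that (2.1) holds on $\mathcal M(\Gamma)$.

Choose $u$ such that $Hu$ has no zero entry, and rescale the channels so that $Hu=\mathbf 1$. Then $\partial H$ has rank $M-1$, so $\mathcal S=\ker(\partial H)^T$ has dimension $r$. For $\beta\in\mathcal S$ and independent standard normal variables $\xi$ and $\eta_i$, define
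$$\zeta_o=\xi,\qquad \zeta_i=(1+\delta\beta_i)\zeta_{i^-}+\delta\eta_i\quad(i\ne o).$$
This field is Markov on the tree, so its covariance lies in $\mathcal M(\Gamma)$. For $\theta^*=\vartheta u$, the transformed observations $(y_o,\delta^{-1}\partial y)$ converge in total variation to
$$(\vartheta+\xi,\ \beta\xi+\eta). \tag{6.2}$$
Let $c^T$ be row $o$ of $H$. The statistic $y_o-\delta^{-1}\beta^T\partial y/(1+|\beta|^2)$ is unbiased for $c^T\theta^*$ at every parameter value, and its variance tends to $1/(1+|\beta|^2)$. By Lemma 4.2, every Bayes risk for $t$ observations of (6.2) is at most $(\rho/t)\,\mathbb E(1+|\beta|^2)^{-1}$.

Take $\beta\sim\mathcal N(0,\tau I_{\mathcal S})$, and give $\vartheta$ an independent centered Gaussian prior whose variance tends to infinity. The components of $\beta\xi+\eta$ orthogonal to $\mathcal S$ are uninformative and can be dropped. Apply an orthogonal transformation in time so that only the last observation contains the parameter, with first coordinate $\sqrt t\,\vartheta+\xi(t)$. Estimating $\sqrt t\,\vartheta$ is then equivalent to estimating $\xi(t)$.

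Given the first $t-1$ observations, $\beta$ has law $\mathcal N(\hat\beta,\nu I_{\mathcal S})$, where $\nu=\tau/(1+\tau\chi^2_{t-1})\le\tau$. By Jensen's inequality,
$$\mathbb E|\hat\beta|^2=r(\tau-\mathbb E\nu)\le\frac{r\tau^2t}{1+\tau t}.$$
Given also $\xi(t)=w$, the second coordinate of the last observation has law $\mathcal N(\hat\beta w,(1+\nu w^2)I_{\mathcal S})$. Its Fisher information for $w$ is at most $|\hat\beta|^2+2r\tau^2w^2$. The information in the first coordinate vanishes as the prior variance of $\vartheta$ grows. Applying the van Trees inequality to $\xi(t)$ gives
$$\Big(1+\frac{r\tau^2t}{1+\tau t}+2r\tau^2\Big)^{-1}\le\rho\,\mathbb E\frac1{1+\tau\chi^2_r}\le\rho\,\frac{1+2r\tau^2}{1+r\tau}. \tag{6.3}$$
The last step uses $\mathbb E(1+X)^{-1}\le(1+\mathbb EX)^{-1}+\operatorname{Var}(X)(1+\mathbb EX)^{-2}$ for $X\ge0$.

For $\tau=(rt)^{-1/2}$, the left side of (6.3) is at least $1/4$ and the right side is at most $3\rho\sqrt{t/r}$. For $\tau=t^{-2/3}$, inequality (6.3) gives $\rho\ge1+r/t+o(1/t)$. ∎

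**Proof of Theorem 3.3.** In both covariance classes the clusters are independent, so Section 5 applies. The error (5.1) is square integrable and is odd in $x$ given $Q$. Hence $\hat\theta$ is unbiased. By Propositions 5.3 and 5.4 and Lemma 5.2(5), there are absolute constants $c_1,c_2>0$ such that
$$\mathbb E\big(c^TJ^{1/2}(\hat\theta-\theta^*)\big)^2\le1-(c_1-c_2\sqrt\gamma)\mu^2 .$$
The right side is at most $1$ when $C_0$ is large enough. Since the unit vector $c$ is arbitrary, (3.1) follows. ∎

**Proof of Theorem 3.4.** Choose $u$ with $H_nu\ne0$ for all $n$, and restrict the parameter to $\theta^*=\vartheta u$. Choose $\epsilon>0$ such that
$$I_*:=\sum_n\big((t_n-M_n-1)_++\epsilon\big)<k':=\sum_nk_n' .$$
Draw the $R_{n,l}$ independently from the priors of Lemma 4.3, with $h=H_nu$. Put
$$\bar J=\sum_nk_n'\,\mathbb E\,H_n^TR_{n,1}^{-1}H_n,\qquad c=\bar Ju/k' .$$
Then $u^T\bar Ju=k'$, so $c^Tu=1$ and $c^T\bar J^{-1}c=1/k'$.

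If the asserted guarantee held, $c^T\hat\theta$ would estimate $\vartheta$ with Bayes risk at most $(1+o(1))/(Kk')$ as $K\to\infty$. This follows from the law of large numbers and bounded convergence, because the priors are compactly supported. For a fixed smooth prior on $\vartheta$, the van Trees inequality bounds the same risk below by $1/(I_0+KI_*)$. The two bounds are incompatible for all large $K$. ∎

## 7. Conclusion

For Gaussian noise with an unknown covariance, the worst-case price of adaptation is governed by the connected components of the correlation graph. Independent agents pay a local price that does not grow with the network. Agents joined by a chain of possible correlations pay as much as if every pair could be correlated.

Three questions remain open. For several clusters, we do not know whether (3.1) can be achieved for all $t_n\ge M_n+2$; our proof needs the stated threshold, and we have not computed $C_0$. For Markov fields, we have not found the exact value of $\rho_t$ at finite $t$. Finally, the lower bounds use nearly singular covariances, and the sharp price under a bound on the condition number is not determined here.

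## Appendix A. Proofs in Section 4

**Proof of Lemma 4.1.** Define
$$\zeta_i=\eta_i-\sum_{j:\,j^-=i}(1-\delta\beta_j)\eta_j\quad(i\ne o),\qquad \zeta_o=\delta\sigma\xi-\sum_{j:\,j^-=o}(1-\delta\beta_j)\eta_j .$$
This map is triangular with nonzero diagonal, so the covariance is positive definite. The variable $\eta_j$ occurs only in $\zeta_j$ and $\zeta_{j^-}$, so correlations occur only along tree edges.

Summing over the whole tree gives $\delta(\sigma\xi+\beta^T\eta)$. Summing over the subtree at $i$ gives $\eta_i+\delta\sum_j\beta_j\eta_j$, where $j$ runs over the strict descendants of $i$. Setting $\delta=0$ in the definition gives $z^T\zeta=(\partial z)^T\eta$. ∎

**Proof of Lemma 4.2.** Truncate the squared loss at a level $T$. By total variation convergence and bounded convergence, the Bayes risk of the limit model for the truncated loss is at most $\mathbb Ef(\beta)$. As $T\to\infty$, the minimal posterior truncated loss increases to the posterior variance. Monotone convergence completes the proof. ∎

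**Proof of Lemma 4.3.** Let $\mathcal Q$ be the ratio of the marginal Fisher information to $\mathbb E\,h^TR^{-1}h$. It is unchanged by invertible linear transformations of the data and by rescaling $h$ or $R$. It therefore suffices to make $\mathcal Q$ at most $(t-m-1)_++\epsilon$. Extra observations increase information, so we may assume $t\ge m+1$. After rescaling the channels, we may also assume $\mathbf 1^Th=1$.

*Reduction to regression.* Put a compactly supported prior on $(\beta,\sigma)$ in Lemma 4.1, apply $T_\delta$, and replace $h$ by $\delta h$. The transformed covariances converge uniformly within a compact set of positive definite matrices, and the signal vector converges to the first basis vector. The marginal density $p$ and its derivative $\dot p$ in $\vartheta$ converge pointwise at $\vartheta=0$. Moreover $\dot p^2/p\le C|y|^2e^{-|y|^2/C}$, with $C$ independent of small $\delta$. Hence $\mathcal Q$ converges to its value in the model
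$$y=\vartheta\mathbf 1+Z\beta+\sigma\xi\in\mathbb R^t,$$
where $Z$ is an observed $t\times(m-1)$ standard normal matrix and $\xi$ is standard normal. In this model the denominator of $\mathcal Q$ is $\mathbb E\lambda$, with $\lambda=\sigma^{-2}$.

*The coefficients.* Give $\lambda$ the density proportional to $\lambda^{-2}$ on $[1,L]$. Independently, let $\beta=b\beta_0$, where $\beta_0$ has a compactly supported $C^1$ density with finite Fisher information, and $b\to\infty$. Condition on $Z$, and let $P^\perp$ project onto the orthogonal complement of its range, which has dimension $d=t-m+1\ge2$. The data are equivalent to
$$U=P^\perp y,\qquad W=Z^\dagger y=(\beta+\vartheta Z^\dagger\mathbf 1)+\sigma Z^\dagger\xi .$$
If $\lambda$ and both summands of $W$ were observed, the score at $\vartheta=0$ would be $\lambda\mathbf 1^TU$ plus a term of $L^2$ norm $O(1/b)$. The actual score is the conditional expectation of this quantity given $(U,W)$.

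Translation is continuous in $L^1$, so $(\lambda,U,W/b)$ converges in total variation to $(\lambda,U,\beta_0)$. Therefore $\mathbb E[\lambda\mid U,W]-\bar\lambda\to0$ in probability, where $\bar\lambda=\mathbb E[\lambda\mid U]$. The conditional information is at most $tL$, so we may average over $Z$ and pass to the limit. Isotropy of $U$ and $\mathbb E|P^\perp\mathbf 1|^2=d$ give
$$\mathcal Q\longrightarrow\frac{\mathbb E\,\bar\lambda^2|U|^2}{\mathbb E\lambda}=\tilde{\mathbb E}\,\bar\lambda|U|^2 ,$$
where $\tilde{\mathbb E}$ refers to the law tilted by $\lambda$.

*The scale.* Under the tilted law, $\log\lambda$ is uniform on $[0,\log L]$ and $|U|^2=\chi^2_d/\lambda$. Thus $|U|^2\to0$ and $L|U|^2\to\infty$ in probability as $L\to\infty$. The quantity $\bar\lambda|U|^2$ is the mean of the density proportional to $w^{d/2-2}e^{-w/2}$ on $[\,|U|^2,L|U|^2]$. It converges in probability to $d-2$, and it is at most $|U|^2+d\le\chi^2_d+d$. Its expectation therefore tends to $d-2=t-m-1$.

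Choose first $L$ large, then $b$ large, and then $\delta$ small. ∎

**Proof of Lemma 4.4.** Put $p=q+\log M$ and $X=\sum_nf_nA_n^TA_n$. Jensen's inequality, applied in an eigenbasis of $X$, gives $\operatorname{tr}X^p\le\sum_nf_n^p\operatorname{tr}A_n^TA_n$. Hence $\mathbb E\|X\|^p\le M\max_n\mathbb Ef_n^p$, and $M^{1/p}\le e$. ∎

## Appendix B. Proofs in Section 5

In statements about a single cluster we drop the index $n$ and write $m=M_n$.

**Proof of Lemma 5.1.** The matrix $W=Q+xx^T$ is a sum of $t$ exchangeable Gaussian outer products, and $\psi(x)=tW^{-1}x$. The inverse Wishart means are $\mathbb EQ^{-1}=I/b$ and $\mathbb EW^{-1}=I/k$. The first gives $\mathbb E\Delta=0$.

Gaussian integration by parts and exchangeability give
$$\mathbb E\psi'(x)=t\,\mathbb E\,W^{-1}xx^T=I,\qquad \mathbb E\,\psi\psi^T=t\,\mathbb EW^{-1}=I/a .$$
Hence $\mathbb E\Phi=0$ and $\mathbb E\Xi=0$. Finally,
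$$a\,\mathbb E[\psi'(x)Y]=kb\,\mathbb E[W^{-1}xx^TQ^{-1}]=kb\,\mathbb E[Q^{-1}-W^{-1}]=I .$$
Transposing and subtracting $\mathbb EY=I$ gives $\mathbb E\,YV(x)=0$. ∎

**Proof of Lemma 5.2.** We have
$$\varphi(z)=\omega(z)Yz,\qquad \omega(z)=\frac{m+2-z^TYz}{b+z^TYz}\in[-1,1],$$
$$\varphi'(z)=\omega(z)Y-\frac{2t\,Yzz^TY}{(b+z^TYz)^2}. \tag{B.1}$$

*Part 1.* The first bound follows from (B.1). For the others, $\psi$ is the gradient of $\frac t2\log(1+|Y^{1/2}z|^2/b)$. The function $\log(1+|w|^2)$ has a bounded fourth derivative, and its third derivative vanishes at zero.

*Part 2.* Write $Q=X^TX$, where $X$ is a standard normal $(t-1)\times m$ matrix. With probability at least $1-2e^{-u^2/2}$, all singular values of $X$ lie within $\sqrt m+u$ of $\sqrt{t-1}$ [18]. For $t-1\ge2m$, we also have [19, Proposition A.3]
$$\mathbb P\big(s_{\min}(X)\le u\sqrt{t-1}\big)\le(2eu)^{t-m}.$$
Integrating these tails shows that, for $1\le p\le t/C$ with $C$ absolute,
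$$\|\kappa\|_p\lesssim1,\qquad \|\Delta\|_p\lesssim\sqrt{(m+p)/t}.$$
Next, $\Omega=aY^2+\Omega_1$ with $\Omega_1=a\,\mathbb E[\omega(2+\omega)Yxx^TY\mid Q]$, and $\|\Omega_1\|\lesssim\kappa^3m/t$. Also
$$\Xi=a\Delta^2-2(1-a)\Delta-(1-a)I+\Omega_1,\qquad 1-a\le2\gamma. \tag{B.2}$$
Thus $\|\Xi_n\|_{q+\log M}\lesssim\gamma$ and $\|\kappa_n^8\|_{q+\log M}\lesssim1$. Lemma 4.4 gives the bounds on $A^T\Xi A$ and $\Lambda$.

*Part 3.* Hotelling's representation states that $x^TYx$ has the law of $b\chi^2_m/\chi^2_{b+2}$, with independent factors. Hence $\|\omega(x)\|_q\lesssim\sqrt m/t$. Given $Q$, the variable $x^TYv_n$ is Gaussian with standard deviation at most $\kappa|v_n|$. Now apply (B.1).

*Part 4.* Put $\mu_n=\sqrt{\ell_n/t_n}\,|v_n|$. Given $Q$, the vectors $A_n^TYx$ and $A_n^TY^2x$ have $L^q$ norm $O(\kappa^2\sqrt{\ell_n})$, and $\|A_n\|\le\sqrt{\ell_n}$. The argument of Part 3 therefore gives
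$$\|A_n^T\Phi_nv_n\|_q+\|A_n^TY_n\Phi_nv_n\|_q+\|A_n^T\Omega_{1,n}v_n\|_q\lesssim\sqrt\gamma\,\mu_n. \tag{B.3}$$

For the remaining terms we use the Gaussian inequality $\|f-\mathbb Ef\|_q\lesssim\|\nabla f\|_q$ [20], applied to functions of $X$. It applies because $Y$ is smooth off a closed set of codimension $t-m\ge2$, and the required moments are finite. The differential of $Y$ satisfies $\|dY\|\le2\kappa^{3/2}\|dX\|/\sqrt b$. For fixed vectors $w$ and $w'$, it follows that
$$\|w^T\Delta w'\|_q\lesssim|w||w'|/\sqrt t,\qquad \|w^T(\Delta^2-\mathbb E\Delta^2)w'\|_q\lesssim\sqrt\gamma\,|w||w'|/\sqrt t .$$
Take $w'=v_n$, let $w$ run over the columns of $A_n$, and apply Minkowski's inequality. This gives
$$\|A_n^T\Delta_nv_n\|_q\lesssim\mu_n,\qquad \|A_n^T(\Delta_n^2-\mathbb E\Delta_n^2)v_n\|_q\lesssim\sqrt\gamma\,\mu_n. \tag{B.4}$$

By Lemma 5.1, both $\Xi$ and $YV(x)=aY^2-Y+aY\Phi$ equal the sums of the centered versions of their terms. So (B.2)–(B.4) give the four bounds of Part 4 for a single cluster, with $\mu_n$ in place of $\mu$. The clusters contribute independent centered vectors $\xi_n$. The Marcinkiewicz–Zygmund inequality $\|\sum_n\xi_n\|_q^2\lesssim\sum_n\|\xi_n\|_q^2$ completes this part.

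*Part 5.* By (5.2), $|\varepsilon|\le\Lambda|A^T\Delta v|$, which gives the upper bound. For the lower bound, the inverse Wishart covariance formula [21] gives
$$\mathbb E(w^T\Delta w')^2=\frac{b|w|^2|w'|^2+(b+2)(w^Tw')^2}{(b+1)(b-2)}\ge\frac{|w|^2|w'|^2}{t}.$$
Summing over columns and clusters yields $\mathbb E|A^T\Delta v|^2\ge\mu^2$. Since $|A^T\Delta v|=|A^TY\varepsilon|\le\Lambda|\varepsilon|$,
$$\mu^2\le\mathbb E\big[|\varepsilon|\,\Lambda\,|A^T\Delta v|\big]\le\|\varepsilon\|_2\|\Lambda\|_4\|A^T\Delta v\|_4\lesssim\|\varepsilon\|_2\,\mu . \qquad∎$$
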